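\documentclass{amsart}
\usepackage{amssymb,amsmath,bm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{problemC}{Problem $\mathscr{C}_{\rho,c}(K)$}
\numberwithin{equation}{section}

\newcommand{\al}{^{(\alpha)}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title[Complexity of the Optimal Interface Method]{The Price of Decoupling in the Optimal Interface Method: Lower Bounds for Outer Iterations Driven by Contact Reactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The optimal interface method of Liu and Piersanti replaces a two-body contact problem by the minimisation of a reduced cost functional over separating surfaces. Each evaluation requires two independent single-body solves. We ask how many evaluations are needed.

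Let $\beta$ be the cost parameter, let $\rho$ be the penalty parameter, assume that the smoothing parameter is at most $\rho$, and put $\N=\min\{\beta^{-1/4},\rho^{-1/2}\}$. We consider deterministic iterations that learn about the applied forces only through the contact reactions, and whose trial interfaces never increase the initial contact energy by more than a fixed factor. For every pair of bodies and every such iteration, we construct smooth forces for which the order of $\N/\log^{3/2}\N$ evaluations do not remove one per cent of the contact energy, although ninety-nine per cent of it can be removed. Neither preconditioning nor second derivatives avoid this bound.

An accelerated gradient method competes, in $O(\N)$ evaluations, with every interface that vanishes over the clamped boundaries and has amplitude of the order of the square root of the initial contact energy. This covers our examples, so the bound is sharp up to the logarithm in that class.

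For bodies with flat faces and sufficiently small $\rho$, we obtain the lower bound $\beta^{-1/8}/\log(1/\beta)$ with forces arbitrarily close in $\mathcal{C}^\infty$ to a force that just closes the gap. This exponent is also sharp in a class containing the examples.

\smallskip
\noindent\textbf{MSC 2020.} 49J40, 65K15, 65Y20, 74M15, 90C60.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The frictionless contact of two linearly elastic bodies is governed by variational inequalities that couple the two displacement fields~\cite{KO88}. Many algorithms solve them by treating one body at a time. Bayada, Sabil \& Sassi~\cite{BSS02} proved the convergence of a Neumann--Dirichlet iteration, Ipopa \& Sassi~\cite{IS08} proposed an iteration of Robin type, and Dureisseix \& Farhat~\cite{DF01} developed a numerically scalable decomposition method. The usefulness of any such splitting depends on how often the single-body problems must be solved.

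Liu \& Piersanti~\cite{LP26} recently introduced a splitting related to the optimal control of obstacles~\cite{ALY98}. A surface $\psi$ is placed between the bodies and serves as a rigid obstacle for both. One then minimises over $\psi$ the sum of the two elastic energies and of a bending cost with a small weight $\beta$. After penalising the constraints with a parameter $\rho$, and smoothing the penalty with a parameter $c$, they show that the gradient of the reduced cost functional can be read off the contact reactions, with no adjoint problem (Theorem~6.3 in~\cite{LP26}). This leads to a preconditioned gradient descent (Algorithm~1 in~\cite{LP26}). They point out that the price of the decoupling is the outer minimisation (Remark~4.6 in~\cite{LP26}). They do not estimate this price, and they leave the preconditioner and the step size open. Since the reduced functional is smooth and convex, one might hope that a good choice makes the number of steps independent of $\beta$ and $\rho$.

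Two kinds of lower bounds are close to this question. Those of Nemirovski \& Yudin~\cite{NY83} and Guzm\'an \& Nemirovski~\cite{GN15} hold for all algorithms, but concern convex functions designed for the purpose. They do not apply to the reduced functionals of two given bodies, where only the applied force can be chosen. The work of Papadopoulos \& Hinterm\"uller~\cite{PH26} on the growth of iteration counts does concern obstacle problems, but it is about one kind of algorithm, the primal-dual active set strategy. We know of no earlier iteration bound for the optimal interface method.

\subsection*{Novelties and main results}
Let $\E(\psi)\ge0$ be the \emph{contact energy}, that is, the reduced cost minus the energy that the bodies would have if they ignored each other. An \emph{outer iteration} is any deterministic rule that chooses the next trial interface from the reactions observed so far. It is \emph{$M$-stable} if its trial interfaces satisfy $\E(\psi_k)\le M\E(0)$. Throughout, $0<\beta\le1$, $0<c\le\rho\le1$, and
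\begin{equation*}
\N:=\min\{\beta^{-1/4},\rho^{-1/2}\}.
\end{equation*}

\begin{itemize}
\item[$(1)$] The \textbf{first main result} (Theorem~\ref{th:main}) holds for every pair of bodies. Given $\varepsilon\in(0,1/2)$ and an $M$-stable outer iteration, there is a smooth force for which $\min\E\le\varepsilon\E(0)$, and yet
\begin{equation*}
\E(\psi_k)\ge(1-\varepsilon)\E(0)\quad\textup{ for all }k\le\frac{\gamma(\varepsilon)\,\N}{M^{1/4}\log^{3/2}(2\N)},
\end{equation*}
provided that the last quantity is at least one. The error in the displacements stagnates in the same way. Conversely, a $2$-stable iteration competes in $O(\N)$ steps with every interface of amplitude $O(\E(0)^{1/2})$ that vanishes over the clamped boundaries (Theorem~\ref{th:upper}). Such interfaces suffice for our examples.

\item[$(2)$] The forces in $(1)$ produce large strains. The \textbf{second main result} (Theorem~\ref{th:flat}) shows that a polynomial lower bound persists without them. If the bodies have flat faces and $\rho$ is small enough, the order of $\beta^{-1/8}/\log(2/\beta)$ steps are needed for forces in any prescribed $\mathcal{C}^\infty$ neighbourhood of a force that just closes the gap. For these examples $O(\beta^{-1/8})$ steps suffice (Theorem~\ref{th:flatupper}).
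\end{itemize}

\textbf{Consequently, no stable deterministic iteration based on the reactions alone converges at a rate that is uniform with respect to $\beta$, $\rho$ and the applied force.}

The mechanism is that an elastic body can rest on very few asperities. A trial interface touches those and learns nothing about the others. We place the asperities only after seeing the trial interface, following the resisting oracle principle of~\cite{NY83}. That a sparse family of obstacles can act like a continuous one is familiar from homogenisation~\cite{CM97}, and we count the asperities by the increase of a strongly convex energy, as in core-set and cutting-plane arguments~\cite{BC03,TJHA05}. The additional ingredient is to alternate this selection, at dyadic levels of penetration, with a slight erosion of the asperities that are still hidden. This gives the sharp power and uses no maximum principle, which the Lam\'e system lacks.

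\subsection*{Structure of the paper}
Section~\ref{Sec:2} fixes the setting, and Section~\ref{Sec:3} defines outer iterations. The upper bound is proved in Section~\ref{Sec:4}. Section~\ref{Sec:5} introduces a family of forces and two operations on it, from which the lower bounds are derived in Section~\ref{Sec:6}.

\section{Geometrical and Analytical Preliminaries}\label{Sec:2}

Points of $\mathbb{R}^3$ are written $x=(\xi,x_3)$, and $\pi(x):=\xi$. A function of $\xi$ is also regarded as a function of $x$. The index $\alpha$ takes the values $1$ and $2$, with no summation convention, and $\sigma_1:=1$, $\sigma_2:=-1$. We write $\{r\}^+:=\max\{r,0\}$, and $\mathcal{D}$ stands for $\mathcal{C}^\infty_c$.

The bodies occupy bounded Lipschitz domains $\Omega\al$ and are clamped on closed sets $\Gamma_0\al\subset\partial\Omega\al$ of positive area. Of the hypotheses of~\cite{LP26} we need only the following:
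\begin{itemize}
\item[$(i)$] there is $d>0$ such that $\sigma_\alpha x_3\ge d$ in $\Omega\al$;
\item[$(ii)$] the overlap $\omega:=\pi(\Omega^{(1)})\cap\pi(\Omega^{(2)})$ is non-empty and does not meet $\pi(\Gamma_0^{(1)}\cup\Gamma_0^{(2)})$;
\item[$(iii)$] both bodies are compactly contained in the interior of $K=\overline\kappa\times[-a,a]$, where $\kappa\subset\mathbb{R}^2$ is a bounded Lipschitz domain.
\end{itemize}

Each body is homogeneous and isotropic, with Lam\'e constants $\lambda\al\ge0$ and $\mu\al>0$. The space $\bm V\al$ of the fields in $\bm H^1(\Omega\al)$ that vanish on $\Gamma_0\al$ carries the inner product
\begin{equation*}
\langle\bm w,\bm z\rangle:=\int_{\Omega\al}\left(\lambda\al\operatorname{div}\bm w\operatorname{div}\bm z+2\mu\al\bm e(\bm w):\bm e(\bm z)\right)\dd x,
\end{equation*}
where $\bm e(\cdot)$ is the linearised strain. By Korn's inequality, the associated norm $\|\cdot\|$ is equivalent to the $\bm H^1$ norm. The same symbols are used on $\bm V:=\bm V^{(1)}\times\bm V^{(2)}$. The \emph{data} are the sets and constants introduced so far, and $C$ denotes constants that depend only on them.

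We use two standard facts. The first is local elliptic regularity (Chapter~4 of~\cite{McL00}). Suppose that $\bm w\in\bm V\al$ satisfies $\langle\bm w,\bm z\rangle=\int\bm g\cdot\bm z\dd x$ for all $\bm z\in\bm V\al$, with $\bm g\in\bm L^2$. Let $\Pi\subset\overline{\Omega\al}$ be a closed rectangular box near which $\partial\Omega\al$ is empty, or is flat and not clamped. Then
\begin{equation}\label{eq:reg}
\|\bm w\|_{\mathcal{C}^0(\Pi)}\le C_\Pi(\|\bm w\|+\|\bm g\|_{\bm L^2}),
\qquad
\|\bm w\|_{\mathcal{C}^1(\Pi)}\le C_{\Pi,\Pi'}\|\bm w\|\quad\textup{if }\bm g=\bm0\textup{ in }\Pi',
\end{equation}
where $\Pi'$ is a relative neighbourhood of $\Pi$. These follow from the local $\bm H^2$ and $\bm H^3$ estimates.

The second fact concerns Sobolev embeddings for a square $Z\subset\mathbb{R}^2$ and a bounded interval $I$:
\begin{equation}\label{eq:sob}
\|z\|_{L^q(Z)}\le C_Z\sqrt q\,\|z\|_{H^1(Z)}\quad(q\ge2),
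\qquad
\sup_{t\in I}\|z(\cdot,t)\|_{L^4(Z)}\le C_{Z,I}\|z\|_{H^1(Z\times I)}.
\end{equation}
The first inequality is a form of Trudinger's inequality~\cite{Tru67}, and the second is the trace theorem.

\section{Outer Iterations for the Optimal Interface Method}\label{Sec:3}

The set of admissible interfaces, and a subspace contained in it, are
\begin{align*}
\mathcal{V}&:=\{\psi\in H^2_0(\kappa);\ \sigma_\alpha\psi\le|x_3|\textup{ on }\Gamma_0\al\textup{ for }\alpha=1,2\},\\
\mathcal{V}_0&:=\{\psi\in H^2_0(\kappa);\ \psi=0\textup{ on }\pi(\Gamma_0^{(1)}\cup\Gamma_0^{(2)})\}.
\end{align*}
The smoothed penalty of~\cite{LP26} is the $\mathcal{C}^2$ function $B$ equal to $0$ for $r\le0$, to $r^3/(6c)$ for $0\le r\le c$, and to $\frac12(r-\frac c2)^2+\frac{c^2}{24}$ for $r\ge c$. It is non-decreasing, and
\begin{equation}\label{eq:B}
0\le B''\le1,\qquad(B')^2\le2B,\qquad\left(\{r-c/2\}^+\right)^2\le2B(r).
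\end{equation}
A \emph{load} is a pair $\bm f$ of body forces $\bm f\al\in\bm L^2(\Omega\al)$. Algorithm~1 of~\cite{LP26} addresses the following problem.

\begin{problemC}
Minimise over $\psi\in\mathcal{V}$ the functional
\begin{equation*}
\mathcal{J}_{\rho,c}(\psi):=a\beta\|\Delta\psi\|_{L^2(\kappa)}^2+\sum_\alpha\min_{\bm u\in\bm V\al}\left\{\frac12\|\bm u\|^2-\int_{\Omega\al}\bm f\al\cdot\bm u\dd x+\frac1\rho\int_{\Omega\al}B\big(\sigma_\alpha(\psi-x_3-u_3)\big)\dd x\right\}.
\end{equation*}
\end{problemC}

This formula makes sense for all $\psi\in H^2_0(\kappa)$, and the inner minimisers are the \emph{states}. Define the \emph{free displacement} $\bm U\al\in\bm V\al$ by $\langle\bm U\al,\bm z\rangle=\int\bm f\al\cdot\bm z\dd x$ for all $\bm z\in\bm V\al$, and the \emph{free height} by
\begin{equation*}
H\al:=\sigma_\alpha(x_3+U_3\al).
\end{equation*}
The states are $\bm U\al+\sigma_\alpha\bm w\al(\psi)$, where the \emph{response} $\bm w\al(\psi)$ is the minimiser of
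\begin{equation}\label{eq:F}
F_\alpha(\bm w):=\frac12\|\bm w\|^2+\frac1\rho\int_{\Omega\al}B(\sigma_\alpha\psi-H\al-w_3)\dd x .
\end{equation}
It is characterised by
\begin{equation}\label{eq:EL}
\langle\bm w\al,\bm z\rangle=\int_{\Omega\al}p\al z_3\dd x\quad\textup{for all }\bm z\in\bm V\al,
\qquad
p\al:=\frac1\rho B'(\sigma_\alpha\psi-H\al-w_3\al).
\end{equation}
We call $p\al=p\al(\psi)$ the \emph{reaction}. The \emph{contact energy} is
\begin{equation*}
\E(\psi):=\mathcal{J}_{\rho,c}(\psi)+\frac12\|\bm U\|^2=a\beta\|\Delta\psi\|_{L^2(\kappa)}^2+D(\psi),
\qquad
D(\psi):=\sum_\alpha\min F_\alpha\ge\frac12\|\bm w(\psi)\|^2 .
\end{equation*}

An \emph{outer iteration} is a deterministic rule that sets $\psi_0:=0$ and selects each $\psi_k\in H^2_0(\kappa)$ as a function of the reactions $p\al(\psi_j)$, $j<k$, $\alpha=1,2$. The rule may depend in any way on the data and on $\beta,\rho,c$. A different initial guess can be taken as $\psi_1$. Every interface at which the single-body problems are solved counts as a trial interface, and so does the output. The iteration is \emph{$M$-stable} if $\E(\psi_k)\le M\E(0)$ for all $k$ and all loads.

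\begin{remark}
By~\eqref{eq:EL}, the reactions determine the responses. They also determine the values of $B$ and $B''$ at the penetration, since these are functions of the value of $B'$. An outer iteration may therefore use $\E$, its gradient, the linearised state equations and the two contact sets. This covers Algorithm~1 of~\cite{LP26} with any preconditioner and step size computed from such information, as well as conjugate gradient, quasi-Newton and Newton methods. It does not cover rules that inspect the states themselves, since one state already determines the force on that body.

Some restriction such as stability is to be expected. Indeed, \eqref{eq:EL} determines $H\al$ wherever $p\al>0$, so a trial interface that crushes a body discloses its free height on the crushed region. \hfill$\blacksquare$
\end{remark}

Finally, let $R\ge1$. We say that $\phi$ is \emph{$R$-shallow} for a given load if
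\begin{equation*}
\phi\in\mathcal{V}_0,\qquad\E(\phi)\le\E(0),\qquad\|\phi\|_{L^\infty(\kappa)}^2\le R\,\E(0).
\end{equation*}
Since $\E(0)^{1/2}$ measures the indentation caused by the flat interface, the last condition says that the amplitude of $\phi$ is at most comparable to that indentation.

\section{An Upper Bound via Preconditioning and Acceleration}\label{Sec:4}

The preconditioner is the Riesz map of the following Hilbert norm on $H^2_0(\kappa)$, which does not depend on the load:
\begin{equation}\label{eq:norm}
\tn{\phi}^2:=2a\beta\|\Delta\phi\|_{L^2(\kappa)}^2+\sum_\alpha\min_{\bm z\in\bm V\al}\left\{\|\bm z\|^2+\frac1\rho\|\phi-z_3\|_{L^2(\Omega\al)}^2\right\}.
\end{equation}
As in Theorem~6.3 of~\cite{LP26}, let
\begin{equation*}
\E'(\psi)[\phi]:=2a\beta\int_\kappa\Delta\psi\Delta\phi\dd\xi+\sum_\alpha\sigma_\alpha\int_{\Omega\al}p\al(\psi)\,\phi\dd x .
\end{equation*}

\begin{lemma}\label{lem:smooth}
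For all $\psi,\phi\in H^2_0(\kappa)$, we have $0\le\E(\psi+\phi)-\E(\psi)-\E'(\psi)[\phi]\le\frac12\tn{\phi}^2$.
\end{lemma}
\begin{proof}
Evaluate~\eqref{eq:F} for the interface $\psi+\phi$ at $\bm w\al(\psi)+\sigma_\alpha\bm z$, and expand $B$. By~\eqref{eq:EL}, the terms linear in $\bm z$ cancel. The value thus equals the minimum for $\psi$, plus $\sigma_\alpha\int p\al\phi\dd x$, plus a remainder. By~\eqref{eq:B}, the remainder lies between $0$ and $\frac12\|\bm z\|^2+\frac1{2\rho}\|\phi-z_3\|_{L^2}^2$. Minimise over $\bm z$, sum over $\alpha$, and add the bending term.
\end{proof}

We now apply Nesterov's method~\cite{Nes83} in the form given by Beck \& Teboulle~\cite{BT09}. Steps $(i)$ and $(ii)$ below are its standard analysis (see also~\cite{CD15}).

\begin{theorem}\label{th:upper}
There is a $2$-stable outer iteration such that, for every load, every $R$-shallow $\phi$ and every $k\ge1$,
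\begin{equation*}
\psi_{2k-1}\in\mathcal{V}\quad\textup{ and }\quad\E(\psi_{2k-1})\le\E(\phi)+\frac{CR\,\N^2}{k^2}\,\E(0).
\end{equation*}
\end{theorem}
\begin{proof}
Let $t_0:=0$, and define $t_k\ge1$ by $t_k^2-t_k=t_{k-1}^2$, so that $t_k\ge k/2$. Starting from $\theta_0=\hat\theta_1=0$, set
\begin{equation*}
\theta_k:=\operatorname*{argmin}_{\theta\in\mathcal{V}}\left\{\E'(\hat\theta_k)[\theta]+\tfrac12\tn{\theta-\hat\theta_k}^2\right\},
\qquad
\hat\theta_{k+1}:=\theta_k+\frac{t_k-1}{t_{k+1}}(\theta_k-\theta_{k-1}).
\end{equation*}
The trial interfaces are $\psi_{2k-2}:=\hat\theta_k$ and $\psi_{2k-1}:=\theta_k$. Lemma~\ref{lem:smooth} and the strong convexity of the minimised expression give
\begin{equation}\label{eq:three}
\E(\theta_k)+\tfrac12\tn{\theta-\theta_k}^2\le\E(\theta)+\tfrac12\tn{\theta-\hat\theta_k}^2\quad\textup{ for all }\theta\in\mathcal{V}.
\end{equation}

$(i)$ \emph{Stability.} Taking $\theta=\theta_{k-1}$ in~\eqref{eq:three}, we obtain by induction that $\E(\theta_k)+\frac12\tn{\theta_k-\theta_{k-1}}^2\le\E(0)$. Lemma~\ref{lem:smooth} also gives $\E(\psi+\phi)+\E(\psi-\phi)\le2\E(\psi)+\tn{\phi}^2$. Since $\E\ge0$, it follows that
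\begin{equation*}
\E(\hat\theta_{k+1})\le2\E(\theta_k)+\tn{\theta_k-\theta_{k-1}}^2\le2\E(0).
\end{equation*}

$(ii)$ \emph{The rate.} Let $\phi\in\mathcal{V}$, $\tilde\theta_0:=0$ and $\tilde\theta_k:=\theta_{k-1}+t_k(\theta_k-\theta_{k-1})$. The point $\theta=(1-t_k^{-1})\theta_{k-1}+t_k^{-1}\phi$ satisfies $t_k(\theta-\theta_k)=\phi-\tilde\theta_k$ and $t_k(\theta-\hat\theta_k)=\phi-\tilde\theta_{k-1}$. By~\eqref{eq:three} and convexity, the sequence $t_k^2(\E(\theta_k)-\E(\phi))+\frac12\tn{\phi-\tilde\theta_k}^2$ is non-increasing. Hence $\E(\theta_k)\le\E(\phi)+2\tn{\phi}^2/k^2$.

$(iii)$ \emph{The norm of a shallow interface.} For $\phi\in\mathcal{V}_0$, both $\bm z=\phi\bm e_3$ and $\bm z=\bm0$ may be used in~\eqref{eq:norm}. Since $\|\nabla\phi\|_{L^2}^2\le\|\phi\|_{L^2}\|\Delta\phi\|_{L^2}$, we get
\begin{equation*}
\tn{\phi}^2\le2a\beta\|\Delta\phi\|_{L^2}^2+C\min\left\{\|\phi\|_{L^2}\|\Delta\phi\|_{L^2},\ \rho^{-1}\|\phi\|_{L^2}^2\right\}.
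\end{equation*}
If $\phi$ is $R$-shallow, then $a\beta\|\Delta\phi\|_{L^2}^2\le\E(0)$, and the right-hand side is at most $CR\N^2\E(0)$.
\end{proof}

\section{Lower Bounds for Outer Iterations. Part~I}\label{Sec:5}

We work in two settings at once. In each of them we fix a closed square $Z\subset\omega$, boxes $\Pi\al=Z\times I\al$, smooth cut-offs $0\le\chi\al\le1$ equal to $1$ on $\Pi\al$, a function $y\ge0$, and probability measures $m\al$.

\smallskip
\noindent\textbf{Setting (I): arbitrary bodies.} Choose $Z$ and non-degenerate compact intervals $I\al$ such that $\Pi\al\subset\Omega\al$. Take $\chi\al\in\mathcal{D}(\Omega\al)$ and $y:=0$. Let $m\al$ be the normalised volume on $Z\times J\al$, where $J\al$ is the middle half of $I\al$.

\smallskip
\noindent\textbf{Setting (II): flat faces.} Assume that, for a non-empty open set $O\subset\omega$ and some $d_\alpha,h_\alpha>0$,
\begin{equation}\label{eq:flat}
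\Omega\al\cap(O\times\mathbb{R})=\{x;\ \xi\in O,\ d_\alpha<\sigma_\alpha x_3<d_\alpha+h_\alpha\}.
\end{equation}
Choose $Z\subset O$, let $I\al:=\sigma_\alpha[d_\alpha,d_\alpha+h_\alpha]$, and take $\chi\al\in\mathcal{D}(O)$. Let $y:=|x_3|-d_\alpha$ be the depth over $O$, and let $m\al$ be the normalised area on the face $\Pi\al\cap\{y=0\}$.

\smallskip
In both settings $y=0$ on the support of $m\al$, and $\chi\al\bm e_3\in\bm V\al$. We fix $\varepsilon\in(0,1/2)$. From now on, constants may also depend on $\varepsilon$ and on the choices above.

\begin{lemma}\label{lem:load}
Let $G\in\mathcal{D}(\Omega\al)$ in Setting~\textup{(I)}, or $G\in\mathcal{D}(O)$ in Setting~\textup{(II)}. Then $|x_3|+G$ is the free height of a force of class $\mathcal{C}^\infty(\overline{\Omega\al})$ that depends linearly and continuously on $G$. In Setting~\textup{(I)}, this force has compact support in $\Omega\al$.
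\end{lemma}
\begin{proof}
In Setting~(I), take $\bm U:=\sigma_\alpha G\bm e_3$. In Setting~(II), take
\begin{equation}\label{eq:U}
\bm U:=\left(-\frac{h_\alpha}{2\pi}\sin\frac{2\pi y}{h_\alpha}\,\nabla G,\ \sigma_\alpha G\right)
\end{equation}
over $O$, and $\bm U:=\bm0$ elsewhere. The strain of~\eqref{eq:U} vanishes for $y=0$ and for $y=h_\alpha$. In both cases $\bm U\in\bm V\al$ has zero boundary traction. It is therefore the free displacement for minus the divergence of its stress.
\end{proof}

\begin{lemma}\label{lem:sup}
There is a constant $C_1$ such that, for every load and every $\psi\in H^2_0(\kappa)$, the response is continuous on $\Pi\al$ and
\begin{equation*}
\|\psi\|_{L^\infty(\kappa)}\le C_1\beta^{-1/2}\E(\psi)^{1/2},\qquad\max_{\Pi\al}|w_3\al(\psi)|\le C_1\rho^{-1/2}D(\psi)^{1/2}.
\end{equation*}
\end{lemma}
\begin{proof}
The first bound is the Sobolev embedding of $H^2_0(\kappa)$. By~\eqref{eq:B}, $\|p\al\|_{L^2}^2\le2D(\psi)/\rho$, so the second bound follows from~\eqref{eq:EL} and~\eqref{eq:reg}.
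\end{proof}

Divide $Z$ into a family $\mathcal{Q}$ of $N^2$ equal closed squares. For $Q\in\mathcal{Q}$, let $Q'$ and $Q''$ be the concentric closed squares whose sides are one half and one quarter of that of $Q$. The \emph{cell} over $Q$ is $C_Q\al:=Q'\times I\al$, and $m_Q\al$ is the normalised restriction of $m\al$ to $Q''\times\mathbb{R}$. For functions of $\xi$ alone,
\begin{equation}\label{eq:marg}
\int\psi\dd m_Q^{(1)}=\int\psi\dd m_Q^{(2)}.
\end{equation}
Put $A_N:=2+\log N$ in Setting~(I), and $A_N:=N$ in Setting~(II). Then
\begin{equation}\label{eq:cap}
\int z_3^2\dd m_Q\al\le CA_N\|\bm z\|^2\quad\textup{ for all }\bm z\in\bm V\al.
\end{equation}
Indeed, on each horizontal slice, H\"older's inequality bounds the mean of $z_3^2$ over $Q''$ by $|Q''|^{-2/q}\|z_3\|_{L^q(Z)}^2$. It remains to use~\eqref{eq:sob}, with $q=2+\log N$ in Setting~(I) and $q=4$ in Setting~(II).

The next lemma provides a regular approximation of the response to a uniform force pushing the bodies apart. Put $\tau:=\varepsilon/6$.

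\begin{lemma}\label{lem:W}
There are $\bm W\in\bm V\setminus\{\bm0\}$, $b\ge1$, $\nu\in(0,1)$ and $N_0$ with the following properties. The function $W_3\al$ is smooth on $\Pi\al$, and $|W_3\al|\le b$ in $\Omega\al$. If $N\ge N_0$ and $P\subset\mathcal{Q}$ has at least $(1-\nu)N^2$ elements, then
\begin{equation}\label{eq:W}
\Big|N^{-2}\sum_{Q\in P}\sum_\alpha\int z_3\al\dd m_Q\al-\langle\bm W,\bm z\rangle\Big|\le\tau\|\bm W\|\,\|\bm z\|\quad\textup{ for all }\bm z\in\bm V.
\end{equation}
\end{lemma}
\begin{proof}
Let $\bm W_\infty\ne\bm0$ represent the functional $\bm z\mapsto\sum_\alpha\int z_3\al\dd m\al$. The density of $N^{-2}\sum_{Q\in\mathcal{Q}}m_Q\al$ with respect to $m\al$ takes the values $0$ and $16$, and tends weakly to $1$ in $L^2(m\al)$ as $N\to\infty$. Omitting at most $\nu N^2$ squares changes it by at most $4\sqrt\nu$ in that space. The map $\bm z\mapsto z_3\in L^2(m\al)$ is compact. Hence the sum in~\eqref{eq:W} differs from $\langle\bm W_\infty,\bm z\rangle$ by at most $(o(1)+C\sqrt\nu)\|\bm z\|$.

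It remains to approximate $\bm W_\infty$ in $\bm V$. Truncate its third components at a high level, obtaining functions $u\al$. Then replace $u\al$ by $(1-\chi\al)u\al+\chi\al\tilde u\al$, where $\tilde u\al$ is a mollification of $u\al$ near the support of $\chi\al$. In Setting~(II), one first reflects $u\al$ evenly across the two faces.
\end{proof}

We now fix the parameters. Let $M\ge1$, let $N\ge N_0$, and let $n\in[1,N]$ be a real number. We shall use an amplitude $\delta$ and a level $\Lambda$, and we put
\begin{equation*}
E_0:=\tfrac12\delta^2\|\bm W\|^2,\qquad s:=\delta/n.
\end{equation*}
We require that
\begin{equation}\label{eq:par}
\delta b\le\min\{d,\Lambda\},\qquad C_1(\beta^{-1/2}+\rho^{-1/2})\sqrt{ME_0}\le\Lambda,\qquad\rho N^2\le1,\qquad2\rho N\le\delta .
\end{equation}
The last condition implies $2c\le s$. In Setting~(I), we take $\delta:=d/b$ and $\Lambda$ large enough for the first two conditions; the other two are checked in the proof of Theorem~\ref{th:main}. In Setting~(II), we take
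\begin{equation*}
\delta:=\rho^{3/4},\qquad\Lambda:=\rho^{1/8},
\end{equation*}
and \emph{we always assume that $\rho$ is small enough in terms of $\varepsilon$, $\beta$, $M$ and $N$}. All of~\eqref{eq:par} then holds.

Fix cut-offs $0\le\chi_Q\al\le1$ as follows. In Setting~(I), $\chi_Q\al\in\mathcal{D}(\operatorname{int}C_Q\al)$ equals $1$ on $Q''\times J\al$. In Setting~(II), $\chi_Q\al\in\mathcal{D}(\operatorname{int}Q')$ equals $1$ on $Q''$.

The \emph{initial profile} on $C_Q\al$ is $-\delta W_3\al$ in Setting~(I), and is the function $-\delta W_3\al|_{y=0}$ of $\xi$ in Setting~(II). A \emph{profile} is a smooth function $g$ on $C_Q\al$ which is at least the initial profile and which, in Setting~(II), depends on $\xi$ only. Every profile satisfies
\begin{equation}\label{eq:prof}
y+g\ge-\delta W_3\al\quad\textup{ on }C_Q\al .
\end{equation}
In Setting~(II), this is because $\delta|\partial_3W_3\al|\le1$ on $\Pi\al$ for small $\rho$.

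A \emph{configuration} consists of a partition $\mathcal{Q}=S^{(1)}\cup S^{(2)}\cup P$ and of profiles $g_Q\al$ for $Q\in S\al\cup P$. Its load is the one that Lemma~\ref{lem:load} associates with the free heights
\begin{equation}\label{eq:H}
H\al:=(1-\chi\al)|x_3|+\chi\al(y+\Lambda)+\sum_{Q\in S\al}\chi_Q\al\,(g_Q\al-\Lambda).
\end{equation}
Thus body $\alpha$ has an asperity over each square of $S\al$. The squares of the \emph{pool} $P$ carry two potential asperities each, which have no effect on the load.

\begin{lemma}\label{lem:easy}
For every configuration, $\E(0)\le E_0$. Moreover, there is $\phi\in\mathcal{D}(\operatorname{int}Z)$ such that $|\phi|\le\delta b$, $D(\phi)=0$ and $\E(\phi)\le C\beta N^4E_0$.
\end{lemma}
\begin{proof}
Outside the cells $C_Q\al$ with $Q\in S\al$, we have $H\al\ge\min\{d,\Lambda\}\ge\delta b$. On these cells, $H\al\ge y+\min\{\Lambda,g_Q\al\}\ge-\delta W_3\al$ by~\eqref{eq:prof}. So $\delta\bm W$ incurs no penalty for $\psi=0$, and $\E(0)\le E_0$.

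Choose $\phi_Q\in\mathcal{D}(\operatorname{int}Q)$ with $0\le\phi_Q\le1$, $\phi_Q=1$ on $Q'$ and $|\Delta\phi_Q|\le CN^2$. Put
\begin{equation*}
\phi:=\delta b\sum_{Q\in S^{(2)}}\phi_Q-\delta b\sum_{Q\in S^{(1)}}\phi_Q .
\end{equation*}
Then $\sigma_\alpha\phi=-\delta b$ on the cells over $S\al$, and $\sigma_\alpha\phi\le\delta b$ everywhere. Hence $\sigma_\alpha\phi\le H\al$, so that $D(\phi)=0$ and $\E(\phi)=a\beta\|\Delta\phi\|_{L^2}^2\le C\beta N^4\delta^2$.
\end{proof}

We call $\psi$ \emph{moderate} for a configuration if $\E(\psi)\le ME_0$. By Lemma~\ref{lem:sup} and~\eqref{eq:par}, its response then satisfies
\begin{equation}\label{eq:plateau}
\sigma_\alpha\psi-w_3\al-y-\Lambda\le0\quad\textup{ on }\Pi\al .
\end{equation}
In particular, the reactions vanish on $Q\times I\al$ for every $Q\in P$. For such $Q$, define the \emph{virtual penetration}
\begin{equation*}
v_Q\al:=\sigma_\alpha\psi-w_3\al-y-g_Q\al\quad\textup{ on }C_Q\al .
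\end{equation*}
In Setting~(II), the second estimate in~\eqref{eq:reg} gives, for $Q\in P$ and small $\rho$,
\begin{equation}\label{eq:slope}
\|\bm w\al\|_{\mathcal{C}^1(C_Q\al)}\le C(N)\sqrt M\,\delta\le\tfrac12,
\qquad\textup{whence}\qquad-\tfrac32\le\partial_yv_Q\al\le-\tfrac12 .
\end{equation}

We use two operations on configurations. \emph{Raising} replaces a profile $g_Q\al$, $Q\in P$, by a larger one. It erodes a hidden asperity and does not change the load. \emph{Planting} $(Q,\alpha)$ moves $Q$ from $P$ to $S\al$, keeps $g_Q\al$ and discards the other profile over $Q$.

\begin{lemma}\label{lem:raise}
Let $\psi$ be moderate, $Q\in P$ and $\eta\ge0$. One can raise $g_Q\al$ so that afterwards $v_Q\al\le\eta$ on $C_Q\al$, while $\int g_Q\al\dd m_Q\al$ increases by at most $s+\int\{v_Q\al-\eta\}^+\dd m_Q\al$, the last integral being computed before the operation.

In Setting~\textup{(II)}, if $\|g_Q\al\|_{\mathcal{C}^1}\le A\delta$ before the operation, then the added function has $\mathcal{C}^j$ norm at most $C(j,A,\beta,M,N)\,\delta$ for every $j$.
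\end{lemma}
\begin{proof}
In Setting~(I), add a smooth function lying between the continuous functions $\{v_Q\al-\eta\}^+$ and $\{v_Q\al-\eta\}^++s$.

In Setting~(II), it suffices by~\eqref{eq:slope} to do the same with $u:=\{v_Q\al|_{y=0}-\eta\}^+$. Since $\|\psi\|_{H^2}\le C\sqrt{M/\beta}\,\delta$, estimate~\eqref{eq:slope} gives $\|u\|_{\mathcal{C}^{0,1/2}(Q')}\le A'\delta$, where $A'=A'(A,\beta,M,N)$. Extend $u$ to the plane by composing it with the nearest point projection onto $Q'$. Mollifying at radius $(2NA')^{-2}$ changes it by at most $\delta/(2N)\le s/2$. The mollified function plus $s/2$ has the required properties.
\end{proof}

\begin{lemma}\label{lem:plant}
Let $\psi$ be moderate, $Q\in P$ and $\eta\ge s$. If $\int\{v_Q\al-\eta\}^+\dd m_Q\al>s$, then planting $(Q,\alpha)$ increases $D(\psi)$ by at least $\eta s/(CA_N)$.
\end{lemma}
\begin{proof}
Only body $\alpha$ is affected. Let $\bm w$ and $\bm w+\bm z$ be its responses before and after planting, and let $v:=v_Q\al$ be computed before planting.

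Let $F^\circ$ be the functional~\eqref{eq:F} with the cell $C_Q\al$ omitted from the integral. It is the same for both configurations. By~\eqref{eq:plateau}, the field $\bm w$ is a critical point of $F^\circ$, and $F^\circ(\bm w)$ is the old minimum. Hence $F^\circ(\bm w+\bm z)\ge F^\circ(\bm w)+\frac12\|\bm z\|^2$, and $D(\psi)$ increases by at least
\begin{equation*}
\Theta:=\frac12\|\bm z\|^2+\frac1\rho\int_{C_Q\al\cap\{\chi_Q\al=1\}}B(v-z_3)\dd x .
\end{equation*}

Put $u:=\{v-\eta/2\}^+$ on the support of $m_Q\al$. Since $(r+\eta/2)^2\ge2\eta r$, the hypothesis gives $\int u^2\dd m_Q\al\ge2\eta s$. It is therefore enough to show that $\int u^2\dd m_Q\al\le CA_N\Theta$.

In Setting~(I), we have $c\le\eta$, and so $u\le\{v-z_3-c/2\}^++|z_3|$. By~\eqref{eq:B},
\begin{equation}\label{eq:pointwise}
u^2\le4B(v-z_3)+2z_3^2 .
\end{equation}
Averaging over $Q''\times J\al$ and using~\eqref{eq:cap}, we find $\int u^2\dd m_Q\al\le C(\rho N^2+A_N)\Theta$. This suffices, as $\rho N^2\le1$.

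In Setting~(II), \eqref{eq:slope} and $2c\le s\le\eta$ give $v-c/2\ge v|_{y=0}-\eta/2$ for $0<y<s/6$. So~\eqref{eq:pointwise} holds with $u=u(\xi)$ on the left and the right-hand side evaluated at any such depth. We average over $\xi\in Q''$ and $0<y<s/6$. The proof of~\eqref{eq:cap} applies to each slice, and gives $\int u^2\dd m_Q\al\le C(\rho N^2/s+A_N)\Theta$. Finally, $\rho N^2/s\le\rho^{1/4}N^3\le1$ for small $\rho$.
\end{proof}

\section{Lower Bounds for Outer Iterations. Part~II}\label{Sec:6}

Given $\varepsilon$, $R$ and $M$, we say that a load \emph{resists} an outer iteration \emph{for $T$ steps} if $\E(0)>0$ and:
\begin{itemize}
\item[$(a)$] there is an $R$-shallow interface $\phi$ with $D(\phi)=0$ and $\E(\phi)\le\varepsilon\E(0)$;
\item[$(b)$] for every $k\le T$ such that $\max_{j\le k}\E(\psi_j)\le M\E(0)$, we have
\begin{equation}\label{eq:stall}
\E(\psi_k)\ge\tfrac12\|\bm w(\psi_k)\|^2\ge(1-\varepsilon)\E(0).
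\end{equation}
\end{itemize}
If the iteration is $M$-stable, then~\eqref{eq:stall} holds for all $k\le T$.

\begin{lemma}\label{lem:game}
There are $\gamma_0\in(0,1)$ and $R\ge1$, independent of $\beta$, $\rho$, $c$, $M$ and $N$, with the following property. Let $N\ge N_0$, assume~\eqref{eq:par}, and let $T\ge1$ be an integer. Suppose that
\begin{equation}\label{eq:T}
\beta N^4\le\gamma_0\quad\textup{ and }\quad T\log(2N)\le\gamma_0\,N A_N^{-1/2}M^{-1/4}.
\end{equation}
Then, for every outer iteration, the load of some configuration resists it for $T$ steps.
\end{lemma}
\begin{proof}
Put $n:=\gamma_1NA_N^{-1/2}M^{-1/4}$. The constant $\gamma_1\in(0,1)$ is fixed in step~$(iii)$, and $\gamma_0$ is small in terms of $\gamma_1$. By~\eqref{eq:T}, we have $1\le n\le N$ and $M\le N^4$. Define
\begin{equation*}
L:=\lfloor\log_2(n\sqrt M)\rfloor,\qquad\eta_i:=2^{-i}\sqrt M\,\delta\quad(0\le i\le L).
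\end{equation*}
Then $s\le\eta_L<2s$ and $L+2\le C\log(2N)$. For small $\gamma_0$, condition~\eqref{eq:T} thus yields
\begin{equation}\label{eq:budget}
4(T+1)(L+2)\le\tau\|\bm W\|^2n .
\end{equation}
We argue in six steps.

$(i)$ \emph{Construction of the load.} Start with $P=\mathcal{Q}$ and with the initial profiles. For $k=0,\dots,T$, let $\psi_k$ be the interface that the iteration selects from the reactions reported so far. \emph{Round $k$} modifies the configuration in \emph{stages} $i=0,\dots,L$. The virtual penetrations always refer to $\psi_k$ and to the current configuration. Stage $i$ has two parts:
\begin{itemize}
\item[(A)] As long as some $Q\in P$ and some $\alpha$ satisfy $\int\{v_Q\al-\eta_i\}^+\dd m_Q\al>s$, plant one such pair.
\item[(B)] Raise all the profiles over $P$ by Lemma~\ref{lem:raise}, with $\eta=\eta_i$.
\end{itemize}
After stage $L$, add the constant $\eta_L$ to all the profiles over $P$, and report the reactions to $\psi_k$ for the current load. At this moment
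\begin{equation}\label{eq:hidden}
v_Q\al\le0\quad\textup{ on }C_Q\al,\textup{ for all }Q\in P\textup{ and }\alpha=1,2 .
\end{equation}

If $\psi_k$ fails to be moderate, at the start of the round or after a planting, the whole construction stops at once. Lemmas~\ref{lem:raise} and~\ref{lem:plant} are thus applied to moderate interfaces only. The required load is that of the last configuration.

$(ii)$ \emph{Each stage contains at most $CA_N\sqrt M\,n$ plantings.} By Lemma~\ref{lem:plant}, each planting in stage $i$ increases $D(\psi_k)$ by at least $\eta_is/(CA_N)$. Before each planting we have $0\le D(\psi_k)\le ME_0$. Stage $0$ therefore contains at most $1+CA_NME_0/(\eta_0s)\le CA_N\sqrt M\,n$ plantings.

Let $i\ge1$, and let $\bm w$ and $v_Q\al$ be the response and the virtual penetrations at the start of stage $i$. Then $v_Q\al\le\eta_{i-1}$, by part (B) of the previous stage. If $(Q,\alpha)$ is planted during stage $i$, the new free height satisfies, on $C_Q\al$,
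\begin{equation}\label{eq:convex}
\sigma_\alpha\psi_k-w_3\al-H\al=(1-\chi_Q\al)\,(\sigma_\alpha\psi_k-w_3\al-y-\Lambda)+\chi_Q\al\,v_Q\al .
\end{equation}
By~\eqref{eq:plateau}, this is at most $\eta_{i-1}$. So the competitors $\bm w\al+\eta_{i-1}\chi\al\bm e_3$ incur no penalty on any cell planted during the stage. Elsewhere their penalty is at most that of $\bm w\al$, as $B$ is non-decreasing. The total increase of $D(\psi_k)$ during the stage is thus at most
\begin{equation*}
C(\eta_{i-1}\|\bm w\|+\eta_{i-1}^2)\le C\eta_i\sqrt M\,\delta .
\end{equation*}
Dividing by $\eta_is/(CA_N)$ proves the claim.

$(iii)$ \emph{The pool stays large, and its profiles change little.} By step~$(ii)$ and~\eqref{eq:budget}, the total number of plantings is at most
\begin{equation*}
C(T+1)(L+1)A_N\sqrt M\,n\le CA_N\sqrt M\,n^2=C\gamma_1^2N^2 .
\end{equation*}
We fix $\gamma_1$ so that this is at most $\nu N^2$. Then~\eqref{eq:W} always applies to the current pool.

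Part (B) is carried out only when no pair qualifies for part (A). It therefore increases each integral $\int g_Q\al\dd m_Q\al$ by at most $2s$, and so does the addition of $\eta_L$. By~\eqref{eq:budget}, at every moment and for every $Q\in P$,
\begin{equation}\label{eq:erosion}
\sum_\alpha\int(g_Q\al+\delta W_3\al)\dd m_Q\al\le4s(T+1)(L+2)\le\tau\delta\|\bm W\|^2 .
\end{equation}

$(iv)$ \emph{The reported reactions are those of the final load.} Suppose that round $k$ is completed, with response $\bm w$. Afterwards, $H\al$ changes only on cells that are planted later. Their squares belong to the pool at the end of round $k$, and their profiles can only increase before they are planted. By~\eqref{eq:plateau}, \eqref{eq:hidden} and the identity~\eqref{eq:convex}, we have $\sigma_\alpha\psi_k-w_3\al-H\al\le0$ on these cells, both for the old and for the final free height. Hence $\bm w$ satisfies~\eqref{eq:EL} for the final load, with the same reactions.

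The iteration is deterministic. When it is run on the final load, it therefore produces the interfaces $\psi_k$ of step~$(i)$, including the one at which the construction may have stopped.

$(v)$ \emph{If round $k$ is completed, then $\frac12\|\bm w(\psi_k)\|^2\ge(1-\varepsilon)E_0$.} For $Q\in P$, inequality~\eqref{eq:hidden} gives $\sigma_\alpha\psi_k\le w_3\al+g_Q\al$ on the support of $m_Q\al$. We integrate and sum over $\alpha$. The interface cancels by~\eqref{eq:marg}, and~\eqref{eq:erosion} gives
\begin{equation*}
0\le\sum_\alpha\int(w_3\al-\delta W_3\al)\dd m_Q\al+\tau\delta\|\bm W\|^2 .
\end{equation*}
Sum over $Q\in P$, divide by $N^2$, and apply~\eqref{eq:W} to $\bm z=\bm w-\delta\bm W$. This yields
\begin{equation*}
0\le\langle\bm W,\bm w-\delta\bm W\rangle+\tau\|\bm W\|\,\|\bm w-\delta\bm W\|+\tau\delta\|\bm W\|^2
\le\|\bm W\|\big((1+\tau)\|\bm w\|-(1-2\tau)\delta\|\bm W\|\big).
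\end{equation*}
Hence $\|\bm w\|\ge(1-3\tau)\delta\|\bm W\|$, and the claim follows since $6\tau=\varepsilon$.

$(vi)$ \emph{Conclusion.} By Lemma~\ref{lem:easy}, the interface $\psi_0=0$ is moderate for every configuration. Round $0$ is thus completed, and steps~$(iv)$ and~$(v)$ give $E_0/2\le\E(0)\le E_0$ for the final load.

For small $\gamma_0$, the interface $\phi$ of Lemma~\ref{lem:easy} satisfies $(a)$ with $R:=\max\{1,4b^2/\|\bm W\|^2\}$. If the construction stops in round $j$, then $\E(\psi_j)>ME_0\ge M\E(0)$ for the final load. So every $k$ considered in $(b)$ corresponds to a completed round, and~\eqref{eq:stall} follows from step~$(v)$.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{th:main}
For every $\varepsilon\in(0,1/2)$ there are $\gamma>0$ and $R\ge1$, depending only on $\varepsilon$ and on the data, with the following property. Let $0<\beta\le1$, $0<c\le\rho\le1$ and $M\ge1$, and let $T$ be an integer such that
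\begin{equation*}
1\le T\le\frac{\gamma\,\N}{M^{1/4}\log^{3/2}(2\N)},\qquad\N=\min\{\beta^{-1/4},\rho^{-1/2}\}.
\end{equation*}
Then, for every outer iteration, there is a smooth compactly supported load that resists it for $T$ steps.
\end{theorem}
\begin{proof}
We use Setting~(I), with $N:=\lfloor\gamma_0^{1/4}\N\rfloor$. Then $\beta N^4\le\gamma_0$ and $\rho N^2\le1$. If $\gamma$ is small, the inequality $T\ge1$ forces $\N$ to be so large that $N\ge N_0$, $N\ge\gamma_0^{1/4}\N/2$ and $2\rho N\le2/\N\le\delta$. Thus~\eqref{eq:par} holds. Since $A_N\le C\log(2\N)$, so does~\eqref{eq:T} when $\gamma$ is small. The conclusion follows from Lemmas~\ref{lem:game} and~\ref{lem:load}.
\end{proof}

For every load satisfying $(a)$, the iteration of Theorem~\ref{th:upper} reaches $\E\le2\varepsilon\E(0)$ in $O(\sqrt{R/\varepsilon}\,\N)$ steps. Fix $\varepsilon<1/3$, $M\ge2$, and $R$ as in Theorem~\ref{th:main}. Over the loads satisfying $(a)$, the worst-case number of steps that the best $M$-stable outer iteration needs for this task therefore lies between constant multiples of $\N/\log^{3/2}(2\N)$ and of $\N$.

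\begin{remark}[The error in the states]
Since $D(\phi)=0$, the interface $\phi$ separates the freely deformed bodies. So $\bm U$ solves the original two-body problem of~\cite{LP26}, and $\|\bm w(\psi)\|$ is the error of the states in the energy norm. By~\eqref{eq:stall}, an $M$-stable iteration has $\|\bm w(\psi_k)\|^2\ge(1-\varepsilon)\|\bm w(0)\|^2$ for all $k\le T$. By contrast, the solution $\psi_{\rho,c}$ of Problem~$\mathscr{C}_{\rho,c}(K)$ has $\|\bm w(\psi_{\rho,c})\|^2\le2\varepsilon\E(0)\le2\varepsilon\|\bm w(0)\|^2$. \hfill$\blacksquare$
\end{remark}

\begin{remark}[Interfaces confined to the initial gap]
Stability can be replaced by the condition $|\psi_k|\le d$, with no bound on the curvature. In Setting~(I), we have $H\al\ge-d$ on $\Pi\al$ and $H\al\ge d$ elsewhere. The competitors $2d\chi\al\bm e_3$ then give $D(\psi_k)\le M_0E_0$ for every configuration, where $M_0\ge1$ depends only on $\varepsilon$ and the data. Lemma~\ref{lem:sup} gives~\eqref{eq:plateau} for large $\Lambda$. These are the only consequences of moderation used in Setting~(I). The construction with $M=M_0$ thus never has to stop, and~\eqref{eq:stall} holds for all $k\le T$. \hfill$\blacksquare$
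\end{remark}

The loads of Theorem~\ref{th:main} are legitimate for Problem~$\mathscr{C}_{\rho,c}(K)$, but their free displacements and strains are large. We now remove this feature for bodies satisfying~\eqref{eq:flat}. Let $\bm f_*$ be the load given by Lemma~\ref{lem:load} for $G=-d_\alpha\chi\al$. Over $Z$, its free displacement~\eqref{eq:U} is a vertical translation that brings the two faces together. Elsewhere its strain is proportional to $d_\alpha$, and is thus small if the initial gap is small.

\begin{theorem}\label{th:flat}
Assume~\eqref{eq:flat}. For every $\varepsilon\in(0,1/2)$ there are $\gamma>0$ and $R\ge1$ with the following property. Let $0<\beta\le1$ and $M\ge1$, let $T$ be an integer such that
\begin{equation*}
1\le T\le\frac{\gamma\,\beta^{-1/8}}{M^{1/4}\log(2/\beta)},
\end{equation*}
and let $\mathcal{U}$ be a neighbourhood of $\bm f_*$ in $\bm{\mathcal{C}}^\infty(\overline{\Omega^{(1)}})\times\bm{\mathcal{C}}^\infty(\overline{\Omega^{(2)}})$. Then there is $\rho_0>0$ such that, if $0<c\le\rho\le\rho_0$, every outer iteration is resisted for $T$ steps by a load in $\mathcal{U}$. For this load, the interface in $(a)$ belongs to $\mathcal{D}(\operatorname{int}Z)$, and
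\begin{equation}\label{eq:class}
\E(0)\le\rho^{5/4},\qquad H\al\ge y-\beta/2\quad\textup{on }\Pi\al .
\end{equation}
\end{theorem}
\begin{proof}
We use Setting~(II), with $N:=\lfloor(\gamma_0/\beta)^{1/4}\rfloor$ and $A_N=N$. If $\gamma$ is small, the inequality $T\ge1$ forces $\beta$ to be so small that $N\ge N_0$, and~\eqref{eq:T} holds. For small $\rho$, Lemma~\ref{lem:game} provides a resisting load.

Each profile is raised at most $(T+1)(L+2)$ times, a number independent of $\rho$. By Lemma~\ref{lem:raise} and induction, $\|g_Q\al\|_{\mathcal{C}^j}\le C(j,\beta,M)\,\delta$ for every $j$, whatever the iteration. By~\eqref{eq:H},
\begin{equation*}
H\al-|x_3|+d_\alpha\chi\al=\Lambda\chi\al+\sum_{Q\in S\al}\chi_Q\al\,(g_Q\al-\Lambda).
\end{equation*}
The right-hand side is $O(\rho^{1/8})$ in every $\mathcal{C}^j$ norm. By Lemma~\ref{lem:load}, the load lies in $\mathcal{U}$ for small $\rho$. Finally, $\E(0)\le E_0\le C\rho^{3/2}$ and $H\al\ge y-\delta b$ on $\Pi\al$, which gives~\eqref{eq:class}.
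\end{proof}

The exponent $1/8$ cannot be increased within the class~\eqref{eq:class}.

\begin{theorem}\label{th:flatupper}
Assume~\eqref{eq:flat}, let $0<\beta\le1$, and let $\rho$ be small enough in terms of $\beta$. There is an outer iteration such that, for every load satisfying~\eqref{eq:class}, all its trial interfaces have energy at most $2\E(0)$ and
\begin{equation*}
\E(\psi_{2k-1})\le\E(\phi)+\frac{CR\,\beta^{-1/4}}{k^2}\,\E(0)
\end{equation*}
for every $k\ge1$ and every $R$-shallow $\phi\in H^2_0(\operatorname{int}Z)$.
\end{theorem}
\begin{proof}
Let $\E^\flat\le\E$ be the contact energy obtained by omitting the sets $\Sigma\al:=\Pi\al\cap\{y>\beta\}$ from the integrals in~\eqref{eq:F}. Let $\Delta_Z$ be the Dirichlet Laplacian of $Z$. For $\phi\in H^2_0(\operatorname{int}Z)$, put
\begin{equation*}
\bm z\al(\phi):=\Big(\exp\big(-\{y-\beta\}^+(-\Delta_Z)^{1/2}\big)\phi\Big)\bm e_3\quad\textup{ on }\Pi\al,
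\end{equation*}
and extend this field by zero. It belongs to $\bm V\al$, and its third component equals $\phi$ outside $\Sigma\al$. The proof of Lemma~\ref{lem:smooth} therefore applies to $\E^\flat$ on $H^2_0(\operatorname{int}Z)$, with the norm
\begin{equation*}
\tn{\phi}_\flat^2:=2a\beta\|\Delta\phi\|_{L^2}^2+\sum_\alpha\|\bm z\al(\phi)\|^2 .
\end{equation*}
Expanding in eigenfunctions of $\Delta_Z$, we find
\begin{equation*}
\|\bm z\al(\phi)\|^2\le C\beta\|\nabla\phi\|_{L^2}^2+C\|(-\Delta_Z)^{1/4}\phi\|_{L^2}^2\le C\beta\|\Delta\phi\|_{L^2}^2+C\|\phi\|_{L^2}^{3/2}\|\Delta\phi\|_{L^2}^{1/2}.
\end{equation*}
So $\tn{\phi}_\flat^2\le CR\beta^{-1/4}\E(0)$ if $\phi$ is $R$-shallow.

Run the scheme of Theorem~\ref{th:upper} for $\E^\flat$, with this norm and with $H^2_0(\operatorname{int}Z)$ in place of $\mathcal{V}$. Steps~$(i)$ and~$(ii)$ of that proof give both assertions with $\E^\flat$ on the left-hand sides.

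In particular, every trial interface has $\E^\flat\le2\rho^{5/4}$. The proof of Lemma~\ref{lem:sup} applies to $\E^\flat$, and gives
\begin{equation*}
|\psi_k|+|w_3\al|\le C(\beta^{-1/2}+\rho^{-1/2})\rho^{5/8}\le\beta/2\quad\textup{ on }\Pi\al
\end{equation*}
for small $\rho$. Since $H\al\ge\beta/2$ on $\Sigma\al$, the omitted penalty is inactive. Thus $\E$ and $\E^\flat$ have the same values and the same reactions at all the trial interfaces, and the scheme run with the true reactions produces the same sequence.
\end{proof}

\section*{Conclusions and Commentary}
The gradient of the reduced cost functional is cheap to compute, but it carries information only about the places that the interface touches. We have shown that this limits every stable deterministic iteration driven by the reactions, and we have determined the resulting powers of $\beta$ and $\rho$ when the target is a shallow interface. Theorem~\ref{th:main} is uniform as $\rho\to0$, so the obstruction is not caused by the penalty. A stable deterministic solver that is robust in these parameters must use further information, such as the gaps between the interface and the deformed bodies.

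The bounds are worst-case bounds, and the resisting load depends on the iteration. We do not know whether the logarithmic factors are necessary, or whether randomisation helps. The sharpness statements also rely on the amplitude restriction: against an arbitrary $\phi\in\mathcal{V}_0$ with $\E(\phi)\le\E(0)$, the proof of Theorem~\ref{th:upper} gives only $O(\beta^{-1/2})$ steps, so general loads may be harder still.

\begin{thebibliography}{99}

\bibitem{ALY98} D.~R. Adams, S.~M. Lenhart and J. Yong, Optimal control of the obstacle for an elliptic variational inequality, \emph{Appl. Math. Optim.} 38 (1998), 121--140.

\bibitem{BC03} M. B\u{a}doiu and K.~L. Clarkson, Smaller core-sets for balls, \emph{Proc. 14th ACM--SIAM Symposium on Discrete Algorithms} (2003), 801--802.

\bibitem{BSS02} G. Bayada, J. Sabil and T. Sassi, Algorithme de Neumann--Dirichlet pour des probl\`emes de contact unilat\'eral: r\'esultat de convergence, \emph{C. R. Math. Acad. Sci. Paris} 335 (2002), 381--386.

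\bibitem{BT09} A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, \emph{SIAM J. Imaging Sci.} 2 (2009), 183--202.

\bibitem{CD15} A. Chambolle and C. Dossal, On the convergence of the iterates of the ``fast iterative shrinkage/thresholding algorithm'', \emph{J. Optim. Theory Appl.} 166 (2015), 968--982.

\bibitem{CM97} D. Cioranescu and F. Murat, A strange term coming from nowhere, in \emph{Topics in the Mathematical Modelling of Composite Materials}, Birkh\"auser, 1997, 45--93.

\bibitem{DF01} D. Dureisseix and C. Farhat, A numerically scalable domain decomposition method for the solution of frictionless contact problems, \emph{Internat. J. Numer. Methods Engrg.} 50 (2001), 2643--2666.

\bibitem{GN15} C. Guzm\'an and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, \emph{J. Complexity} 31 (2015), 1--14.

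\bibitem{IS08} M. Ipopa and T. Sassi, Un algorithme de type Robin pour des probl\`emes de contact unilat\'eral, \emph{C. R. Math. Acad. Sci. Paris} 346 (2008), 357--362.

\bibitem{KO88} N. Kikuchi and J.~T. Oden, \emph{Contact Problems in Elasticity}, SIAM, 1988.

\bibitem{LP26} Z. Liu and P. Piersanti, The Optimal Interface Method: A Modelling Paradigm for Two-Body Contact Problems via Optimal Control and $\Gamma$-convergence, arXiv:2611.20369 (2026).

\bibitem{McL00} W. McLean, \emph{Strongly Elliptic Systems and Boundary Integral Equations}, Cambridge University Press, 2000.

\bibitem{NY83} A.~S. Nemirovski and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{Nes83} Yu. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, \emph{Soviet Math. Dokl.} 27 (1983), 372--376.

\bibitem{PH26} I.~P.~A. Papadopoulos and M. Hinterm\"uller, Mesh-dependent iteration count growth in primal-dual active set strategies, arXiv:2607.26622 (2026).

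\bibitem{Tru67} N.~S. Trudinger, On imbeddings into Orlicz spaces and some applications, \emph{J. Math. Mech.} 17 (1967), 473--483.

\bibitem{TJHA05} I. Tsochantaridis, T. Joachims, T. Hofmann and Y. Altun, Large margin methods for structured and interdependent output variables, \emph{J. Mach. Learn. Res.} 6 (2005), 1453--1484.

\end{thebibliography}

\end{document}
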